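# Time-Uniform Relative Accuracy for Online Bayesian Experimental Design in Partially Observed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Bayesian experimental design (BED) selects each experiment by maximizing the expected information gain (EIG). For state-space models, Pérez-Vieites et al. (2025) proposed an online EIG estimator with a consistency theorem for a fixed time and design. Long experiments raise two further difficulties: (a) *the EIG decays like* $1/t$, so any fixed error eventually hides it, and (b) *the designs depend on the particles* used to estimate it. We construct an online estimator that overcomes both for strongly mixing, analytic, persistently excited models. Its memory and cost per step are $N\,\mathrm{polylog}\,N$. Its error, for the EIG and its gradient and uniformly over designs, is $\mathrm{polylog}(N)/(t\sqrt N)$ at every time $t$. The exponent of $N$ is optimal. We also find the sharp rate, $M^{-1/2}+N^{-1}$, of the earlier estimator, and show that it can rank designs in the wrong order at long horizons.

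## 1. Introduction

An adaptive experiment chooses its next design $\xi$ so that the next observation reveals as much as possible about a parameter $\theta$. The usual criterion is the EIG $\mathcal I_t(\xi)$ (Lindley, 1956). When observations come from a hidden dynamical system, neither the likelihood nor the posterior that defines the EIG is available in closed form.

Pérez-Vieites et al. (2025) approximate both with a nested particle filter (NPF), whose cost per step does not grow with time. Their Theorem 3.1 states that the resulting estimator converges almost surely for each fixed time and design. It gives no rate, treats the history as fixed, and does not cover the gradient.

The purpose of an online method is to run for a long time with a fixed budget. In that regime, even an error bound that is constant in time is insufficient, because $\mathcal I_t$ shrinks like $1/t$ as the posterior contracts. Designs remain distinguishable only if the numerical error shrinks equally fast. We show that this is possible without increasing the budget.

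**Contributions.** We provide (i) an *online estimator with time-uniform relative accuracy*, for the EIG and its gradient, under adaptively chosen designs and at the optimal Monte Carlo exponent (Theorem 3.1); (ii) a *horizon-free multiplicative guarantee* for the selected designs (Corollary 3.2); and (iii) the *sharp convergence rate* of the NPF estimator (Theorem 3.4), with a proof that this estimator cannot satisfy (i). Results (i) and (ii) use mixing, smoothness and excitation assumptions that a fixed-time theorem does not need. Result (iii) uses none of them.

## 2. Background

### 2.1 State-Space Models (SSMs)

The parameter $\theta\in\Theta$ has prior $p_0$, and independently $x_0\sim\phi_0$. Given designs $\xi_t\in\Omega$,
$$x_t\sim f(\cdot\mid x_{t-1},\theta,\xi_t),\qquad y_t\sim g(\cdot\mid x_t,\theta,\xi_t),$$
where $g$ is a density with respect to a measure $\lambda$. We write $F_{\theta,\xi}$ for the transition kernel and $h_t=(\xi_{1:t},y_{1:t})$ for the history. The posterior of $\theta$ given $h_t$ is $\mu_t$, and the law of $x_t$ given $(\theta,h_t)$ is $\phi_{t,\theta}$. The predictive likelihood is
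$$L_t(\theta,\xi,y)=\int g(y\mid x,\theta,\xi)\,(\phi_{t-1,\theta}F_{\theta,\xi})(dx).$$
We write $\mu(u)=\int u\,d\mu$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.2 Sequential Bayesian Experimental Design

With $\psi(v)=v\log v$, the EIG is an integrated Jensen gap:
$$\mathcal I_t(\xi)=\int J\big(\mu_{t-1},L_t(\cdot,\xi,y)\big)\,\lambda(dy),\qquad J(\mu,u)=\mu(\psi\circ u)-\psi(\mu(u)).\tag{1}$$
Here $\mu_{t-1}\propto p_0e^{tU_t}$, where $U_t(\theta)=t^{-1}\sum_{s<t}\log L_s(\theta,\xi_s,y_s)$.

### 2.3 Particle Filters (PFs)

For fixed $\theta$, the bootstrap PF starts from $\hat\ell_0=0$ and the empirical measure $\hat\phi_0$ of $N$ draws from $\phi_0$. Once $(\xi_t,y_t)$ is known, it draws $x^1,\dots,x^N$ independently from $\hat\phi_{t-1}F_{\theta,\xi_t}$. With $g_i=g(y_t\mid x^i,\theta,\xi_t)$, it sets
$$\hat\phi_t\propto\sum_i g_i\,\delta_{x^i},\qquad \hat\ell_t=\hat\ell_{t-1}+\log\Big(\frac1N\sum_i g_i\Big).$$

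### 2.4 Nested Particle Filters (NPFs)

An NPF (Crisan and Míguez, 2018) keeps $M$ *islands*, each consisting of a parameter $\theta^m$ and $N$ states $x^{m,j}$, initially drawn from the priors. At each step, every island jitters its parameter with a kernel $\kappa_M$ and then propagates, weights and resamples its states. The islands are then resampled in proportion to their average weights. All resampling is multinomial.

To estimate $\mathcal I_t(\xi)$, Pérez-Vieites et al. (2025) propagate each $x^{m,j}$ three times, independently. The first copy generates a pseudo-observation $\tilde y^{m,j}$ under $\theta^m$. The second, $\ddot x^{m,j}$, also uses $\theta^m$. The third, $\dot x^{m,j}$, uses $\dot\theta^m\sim\kappa_M(\cdot\mid\theta^m)$. Their estimator is
$$\widehat{\mathcal I}_t(\xi)=\frac1{MN}\sum_{m,j}\log\frac{\hat L^m(\tilde y^{m,j})}{\hat Z(\tilde y^{m,j})},\tag{2}$$
where
$$\hat L^m(y)=\frac1N\sum_jg(y\mid\ddot x^{m,j},\theta^m,\xi),\qquad \hat Z(y)=\frac1{MN}\sum_{m,j}g(y\mid\dot x^{m,j},\dot\theta^m,\xi).$$

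## 3. Proposed Method

The EIG measures how much $L_t$ varies across the posterior. In (2), each island adds its own noise, which persists when the parameters become close. We instead make the noise a smooth function of $\theta$, so that its variation shrinks with the posterior.

### 3.1 Interpolated Likelihoods

Let $\Theta=[-1,1]^d$, and let $\Omega$ be a compact box in $\mathbb R^k$. Let $N$ be a power of two and $n=\lceil\log^2N\rceil$. We write $\mathcal P$ for tensor Chebyshev interpolation of degree $n$ on $\Theta$, with nodes $\vartheta_a$, and $\mathcal P_\Omega$ for its counterpart on $\Omega$.

We run one PF $(\hat\phi^a_t,\hat\ell^a_t)$ with $N$ particles at each node, and set
$$\hat U_t=t^{-1}\,\mathcal P\big[(\hat\ell^a_{t-1})_a\big].$$

### 3.2 Tempered Posterior

Let $\tau=\min(t,N)$. We locate the mode of $\hat U_t$ by successive grid searches. Start at $b_0=0$, and for $0\le i<n$ let $b_{i+1}$ maximize $\hat U_t$ over
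$$\Theta\cap\{b_i+2^{-i}v/n:\ v\in\{-n,\dots,n\}^d\}.$$
Then define
$$B=\{\theta\in\Theta:|\theta-b_n|_\infty\le 2n/\sqrt\tau\},\qquad \hat\mu\propto p_0\,e^{\tau\hat U_t}\,\mathbf 1_B.$$
Draw $N$ uniform points in $B$ and weight them in proportion to $p_0e^{\tau\hat U_t}$. Call the resulting probability measure $\tilde\mu$.

For $t\gg N$, the measure $\hat\mu$ is a poor approximation of $\mu_{t-1}$. It is too wide, and its mode may be off by many posterior standard deviations. This is harmless, because a small translation barely changes the EIG in relative terms, and the change of width can be undone by the factor $\tau/t$.

### 3.3 Monte Carlo Estimator

Interpolants can be negative, so we modify $\psi$. Given a lower bound $\sigma>0$ for $g$, we continue $\psi$ quadratically below $\sigma$, so that $\psi''(v)=1/\max(v,\sigma)$. This leaves (1) unchanged.

For a design $\xi$, a value $y$ and a level $j\ge0$, generate $P_j(y)$ as follows.

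1. Let $\mu^j$ be the empirical measure of $2^j$ independent draws from $\tilde\mu$.
2. At each node, average $g(y\mid x,\vartheta_a,\xi)$ over $2^j$ independent draws $x\sim\hat\phi^a_{t-1}F_{\vartheta_a,\xi}$. Let $u^j$ interpolate these averages.
3. Return $P_j(y)=J(\mu^j,u^j)$.

Note that $P_0=0$. With independent $y_{ji}\sim\lambda$, and fresh draws for each term, set
$$S(\xi)=\sum_{j=1}^{\log_2N}\frac{2^j}{N}\sum_{i=1}^{N/2^j}\big[P_j(y_{ji})-P_{j-1}(y_{ji})\big],\qquad \widetilde{\mathcal I}_t=\frac\tau t\,\mathcal P_\Omega S.\tag{3}$$

### 3.4 Time-Uniform Accuracy of the EIG Estimator

We need three conditions, stated formally in Appendix A: (i) $f$ and $g$ are bounded above and below relative to probability measures; (ii) they are analytic in $(\theta,\xi)$; and (iii) the designs keep identifying the true parameter. Subject to (iii), $\xi_t$ may depend in any way on the past data, the particles and $\widetilde{\mathcal I}_t$. Expectations are over both the data and the algorithm.

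**Theorem 3.1.** *Under Assumptions A.1–A.3, there is $\alpha=\alpha(d,k)$ with the following property. For each $p\ge1$ there are $C,N_0$ such that, for all $N\ge N_0$ and all $t\ge1$,*
$$\Big\|\sup_{\xi\in\Omega}\Big(|\widetilde{\mathcal I}_t(\xi)-\mathcal I_t(\xi)|+|\nabla\widetilde{\mathcal I}_t(\xi)-\nabla\mathcal I_t(\xi)|\Big)\Big\|_p\le\frac{C\varepsilon_N}{t},\qquad \varepsilon_N=\frac{(\log N)^\alpha}{\sqrt N}.$$
*The memory and the cost of each step are at most $CN(\log N)^\alpha$.*

The proof first bounds the PF errors simultaneously over all choices of the next design. It then shows that $t\mathcal I_t$ is stable under $C^2$ perturbations of $U_t$, uniformly in $t$, although the posterior is not. Finally, it shows that each sampling error carries the squared diameter of $B$ as a factor.

The next result shows that $1/t$ is the true scale of the EIG, so that Theorem 3.1 is a relative error bound.

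**Corollary 3.2.** *Let $\mathrm{TEIG}_T=\sum_{t\le T}\mathbb E\,\mathcal I_t(\xi_t)$. Under the same assumptions, there is $T_0$ such that, for all $T\ge T_0$ and $N\ge N_0$,*
$$c\log T\le \mathrm{TEIG}_T\le C\log T,\qquad \sum_{t\le T}\mathbb E\sup_\Omega|\widetilde{\mathcal I}_t-\mathcal I_t|\le C\varepsilon_N\,\mathrm{TEIG}_T.$$
*If each $\xi_t$ maximizes $\widetilde{\mathcal I}_t$, then*
$$\mathrm{TEIG}_T\ge(1-C\varepsilon_N)\sum_{t\le T}\mathbb E\max_\Omega\mathcal I_t.$$

The last benchmark is the exact optimal one-step design along the same history.

**Remark 3.3.** Analyticity can be relaxed. Suppose $f$ and $g$ are only uniformly bounded in $C^q(\Theta\times\Omega)$, with $q\ge q_0(d,k)$. With $n=\lceil N^{1/(2q)}\rceil$, both results hold with $N^{\alpha/q}$ in place of $(\log N)^\alpha$ (Appendix A.3).

### 3.5 Sharp Rate of the NPF Estimator

At a fixed time, (2) converges under much milder conditions: an integrable envelope for $g$ and small jitter (Appendix B).

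**Theorem 3.4.** *Fix $t$, $h_{t-1}$ and $p\ge1$. Under Assumptions B.1–B.2, there is $C$ such that, for all $M$, $N$ and $\xi$,*
$$\|\widehat{\mathcal I}_t(\xi)-\mathcal I_t(\xi)\|_p\le C\,(M^{-1/2}+N^{-1}).$$
*Convergence is almost sure as $M\to\infty$, for any $N=N(M)\to\infty$.*

Both terms are necessary (Proposition 5.1). Evaluating (2) as written takes $(MN)^2$ likelihood calls, so *absolute* error $\epsilon$ at one time and design costs order $\epsilon^{-6}$. Under its stronger assumptions, Theorem 3.1 gives error $\epsilon/t$ at all times and designs for $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ operations per step.

### 3.6 Overall Algorithm

At time $t$, we form $\hat U_t$ and $\tilde\mu$, and compute $S$ at the $(n+1)^k$ design nodes. The result $\widetilde{\mathcal I}_t$ is a polynomial, so optimizing it requires no further simulation. We then choose $\xi_t$, observe $y_t$ and advance the $(n+1)^d$ PFs. Only these PFs and the counter $t$ are kept.

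We assign unit cost to real arithmetic, to evaluations of $g$ and $p_0$, and to draws from $f$, $\phi_0$, $\lambda$ and the uniform law. The user's optimization of the polynomial is not counted. The PF updates, the construction of $\tilde\mu$ and each level of (3) cost at most $N$ times a power of $n$. This proves the cost claim in Theorem 3.1.

## 4. Related Work

The closest result is the consistency theorem of Pérez-Vieites et al. (2025). It builds on the $M^{-1/2}+N^{-1/2}$ bounds of Crisan and Míguez (2018). Crisan and Míguez (2017) obtain time-uniform NPF bounds under stability assumptions, but these control absolute errors of posterior expectations. Theorem 3.4 uses the view of islands as particles from Chopin et al. (2013) and Vergé et al. (2015).

When exact independent samples are available, the $1/N$ bias of nested estimators is well understood (Rainforth et al., 2018). In that setting, multilevel Monte Carlo (Giles, 2008) attains cost $\epsilon^{-2}$ for the EIG and its gradient (Goda et al., 2020, 2022), and (3) borrows this device. Duong et al. (2023) bound the absolute change of the EIG under likelihood perturbations, for a fixed prior. The $1/t$ scale appears in the asymptotic design theory of Paninski (2005). We know of no earlier online estimator for SSMs whose error provably follows that scale at a fixed cost per step.

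Several other ingredients are also known. PFs on a fixed parameter grid were used by Papavasiliou (2006), and their likelihoods were interpolated by Olsson and Rydén (2008). Lemma A.4 adapts the analytic continuation of filters (Han and Marcus, 2006; Tadić and Doucet, 2019). Lemma A.5 uses the telescoping argument of Del Moral and Guionnet (2001). Tan and Xu (2026) study time-uniform PF bounds under adaptive actions from a finite set.

## 5. Examples

These examples are analytical. Densities on $\{-1,1\}$ are relative to the uniform law, the prior is uniform on $[-1,1]$, and $\Omega=[1/4,1/2]$.

### 5.1 A Two-State Chain

Let $x,y\in\{-1,1\}$, $f(x'\mid x,\theta)=1+\theta xx'/2$ and $g(y\mid x,\xi)=1+\xi xy$. Assumptions A.1 and A.2 are immediate. The bounded statistic $y_{s+1}y_{s+2}/(\xi_{s+1}\xi_{s+2})$ has conditional mean $\theta/2$ for every law of $x_s$ and every design rule. Pinsker's inequality therefore gives Assumption A.3, with $r=2$, for *all* design rules.

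### 5.2 Failure of the NPF Estimator

Keep the same $g$ and let $f(x'\mid x,\theta)=1+\theta x'/2$. The assumptions again hold for all rules, now by the statistic $y_{s+1}/\xi_{s+1}$.

**Proposition 5.1.** *In this model, $\mathcal I_t(1/2)\ge2\,\mathcal I_t(1/4)>0$, and the following hold.*

1. *Without jitter, $\|\widehat{\mathcal I}_1(\xi)-\mathcal I_1(\xi)\|_2\ge c\,(M^{-1/2}+N^{-1})$ for all $N$ and all large $M$.*
2. *Without jitter, and for $M\ge6$, almost surely for all large $t$ the mean of $\widehat{\mathcal I}_t(\xi)$ given the particles is strictly larger at $\xi=1/4$ than at $\xi=1/2$.*
3. *For every $M$, $N$ and jittering kernel, $\inf_t\|\widehat{\mathcal I}_t(\xi)-\mathcal I_t(\xi)\|_1>0$.*

### 5.3 Optimality of the Exponent

**Proposition 5.2.** *There is a family of models satisfying Assumptions A.1–A.3 with common constants such that any randomized estimator of $\mathcal I_1(\xi)$ using at most $K$ evaluations of, or draws from, $f$ and $g$ has root mean square error at least $1/(192\sqrt K)$ on some member.*

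Thus no bound valid for all $t$ can improve the dependence on cost in Theorem 3.1 by more than logarithmic factors. Both propositions are proved in Appendix C.

## 6. Conclusions

A fixed budget per observation suffices to estimate the EIG and its gradient on their natural scale over an unlimited horizon. Several limitations remain. The exponent $\alpha$ grows with $d$ and $k$, so the method suits low-dimensional parameters and designs. Assumption A.1 excludes purely Gaussian observation noise. We have not tested the estimator numerically.

## Appendix A. Proof of Time-Uniform Accuracy

Let $\mathcal F_t$ be generated by $h_t$ and all random numbers used by the algorithm and the design rule through step $t$.

**Assumption A.1 (Mixing).** The measure $\lambda$ is a probability measure, $f$ is a density with respect to a probability measure $\nu$, and $\sigma\le f,g\le1/\sigma$ for some $\sigma\in(0,1)$.

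**Assumption A.2 (Smoothness).** The prior density is positive and Lipschitz on $\Theta$. As functions of $(\theta,\xi)$, $f$ and $g$ have bounded holomorphic extensions to a complex neighbourhood of $\Theta\times\Omega$. The neighbourhood and the bound do not depend on the other arguments.

**Assumption A.3 (Persistent excitation).** The data are generated at an interior point $\theta^*\in\Theta$. There are $r\ge1$ and $c_0>0$ such that, for all $s\ge0$ and $\theta\in\Theta$,
$$\mathbb E\Big[\sum_{t=s+1}^{s+r}\log\frac{L_t(\theta^*,\xi_t,y_t)}{L_t(\theta,\xi_t,y_t)}\,\Big|\,\mathcal F_s\Big]\ge c_0|\theta-\theta^*|^2.$$

Given $\mathcal F_{t-1}$ and $\xi_t$, the observation $y_t$ has density $L_t(\theta^*,\xi_t,\cdot)$, so every summand has nonnegative conditional mean. If one fixed block of designs gives the inequality for every history, playing that block periodically therefore enforces Assumption A.3.

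**Conventions.** Constants $c,C>0$ may depend on $p$, $\theta^*$ and the constants above. They do not depend on $t$ or $N$, or otherwise on the design rule. We write $X\lesssim Y$ if $X\le Cn^\alpha Y$ with $\alpha$ depending only on $(d,k)$. We take $N$ large and, without loss of generality, $p>\max(2,k)$. For measures, $\|\cdot\|$ is the total mass of the variation.

We use the Marcinkiewicz–Zygmund (MZ) inequality: independent centred variables satisfy
$$\Big\|K^{-1}\sum_{i\le K}\zeta_i\Big\|_p\le CK^{-1/2}\max_i\|\zeta_i\|_p.$$

Chebyshev interpolation has Lebesgue constant $O(\log n)$ per coordinate and converges geometrically for analytic functions (Trefethen, 2013, Chapters 8 and 15). Together with Markov's inequality for polynomial derivatives, this gives
$$\|\mathcal Pv\|_{C^2}\lesssim\max_a|v_a|,\qquad \|u-\mathcal Pu\|_{C^2}\lesssim N^{-1/2}\sup|u|.\tag{4}$$
In the second bound, $u$ is holomorphic on a fixed neighbourhood of the box, over which the supremum is taken. The same bounds hold for $\mathcal P_\Omega$. The number of nodes is $\lesssim1$, so we may bound maxima over nodes by sums.

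### A.1 Proof of Theorem 3.1

**Regularity of the exact filter.** Let $\Phi_{s,t}$ be the exact filter update from time $s$ to time $t$, at a given parameter and along a given history.

**Lemma A.4.** *Uniformly over histories and times:*

*(a) for real $\theta$ and probability measures $\phi,\phi'$,*
$$\|\Phi_{s,t}(\phi')-\Phi_{s,t}(\phi)\|\le C(1-\sigma^2)^{t-s}\|\phi'-\phi\|;$$

*(b) $L_t(\cdot,\cdot,y)$ is holomorphic on a fixed neighbourhood of $\Theta\times\Omega$, where $|L_t|\le C$ and $\operatorname{Re}L_t\ge\sigma/2$.*

*Proof.* Write $\Phi=\Phi_{s,t}$ and $l=t-s\ge1$. Then $\Phi(\phi)=\phi Q/\phi Q1$, where $Q$ is the product of the $l$ kernels $f(x'\mid x)g(y_i\mid x')\nu(dx')$. Assumption A.1 gives $\sigma^l\le Q1\le\sigma^{-l}$ and $\sup Q1\le\sigma^{-2}\inf Q1$.

Conditioned on the observations, the state chain has kernels proportional to $f(x'\mid x)\beta(x')\nu(dx')$, with $\beta>0$ independent of $x$. Each dominates $\sigma^2\beta\nu/\nu(\beta)$. Since $\Phi(\phi)$ is a mixture of the measures $\Phi(\delta_x)$, it follows that $\|\Phi(\delta_x)-\Phi(\phi)\|\le2(1-\sigma^2)^l$.

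For any complex measure $\phi'$ with $\phi'Q1\ne0$,
$$\Phi(\phi')-\Phi(\phi)=\frac{1}{\phi'Q1}\int(\phi'-\phi)(dx)\,Q1(x)\,\big[\Phi(\delta_x)-\Phi(\phi)\big].$$
This proves (a).

If $\phi'$ is complex and $\|\phi'-\phi\|\le\sigma^2/2$, then $|\phi'Q1|\ge\frac12\inf Q1$. The same identity gives
$$\|\Phi(\phi')-\Phi(\phi)\|\le4\sigma^{-2}(1-\sigma^2)^l\,\|\phi'-\phi\|.$$
Fix $l$ so that this factor is at most $1/2$.

Now move the parameter from a real $\theta_0$ to a complex $\theta$ with $|\theta-\theta_0|\le\epsilon$. By Cauchy's estimates, $Q$ changes by $O(\epsilon)$ in operator norm on blocks of length at most $l$. For small $\epsilon$, the denominator therefore stays away from zero, and $\Phi(\phi')$ changes by at most $C_1\epsilon$.

Hence $D_t=\|\phi_{t,\theta}-\phi_{t,\theta_0}\|$ satisfies $D_0=0$ and $D_{t+l}\le D_t/2+C_1\epsilon$ whenever $D_t\le\sigma^2/2$. If $2C_1\epsilon\le\sigma^2/2$, induction gives $D_t\le2C_1\epsilon$ at multiples of $l$. One further incomplete block gives $D_t\le C\epsilon$ at all times.

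No denominator vanishes, so $L_t$ is holomorphic. Within distance $\epsilon$ of a real point $(\theta_0,\xi_0)$, it differs by at most $C\epsilon$ from a number in $[\sigma,1/\sigma]$. Taking $\epsilon$ small proves (b). ∎

In particular, $L_t$, $\log L_t$ and $U_t$ are uniformly bounded in $C^3$, and (4) applies to them.

**Convergence of the filters under adaptive designs.** Future designs depend on present particle errors, so we cannot condition on the whole history. At a node $\vartheta_a$ we use the seminorm $\|\chi\|_*=\sup_\xi\|\chi F_{\vartheta_a,\xi}\|$, which covers every possible next design and satisfies $\|\chi\|_*\le\|\chi\|$. Put
$$e_t=\max_a\|\hat\phi^a_t-\phi_{t,\vartheta_a}\|_*,\qquad \delta_t=\|\hat U_t-U_t\|_{C^2}.$$

**Lemma A.5.** *For all $t$, $\|e_t\|_p\lesssim N^{-1/2}$ and $\|\delta_t\|_p\lesssim N^{-1/2}$.*

*Proof.* Fix a node and omit it from the notation. Let $\bar\phi_s=\Phi_{s-1,s}(\hat\phi_{s-1})$ and $\bar\phi_0=\phi_0$. Condition on everything that precedes the draw of the particles $x^i$ at step $s$, including $(\xi_s,y_s)$. With $g_i=1$ when $s=0$, we have
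$$\|\hat\phi_s-\bar\phi_s\|_*\le\sigma^{-1}\int\sup_\xi|A(x',\xi)|\,\nu(dx'),$$
where
$$A(x',\xi)=\frac1N\sum_ig_i\Big[f(x'\mid x^i,\xi)-\int f(x'\mid x,\xi)\,\bar\phi_s(dx)\Big].$$
The summands are independent, centred and bounded, and so are their $\xi$-gradients. Since $p>k$, Morrey's inequality gives
$$\sup_\xi|A|^p\le C\int_\Omega\big(|A|^p+|\nabla_\xi A|^p\big)\,d\xi.$$
By the MZ and Minkowski inequalities, $\|\hat\phi_s-\bar\phi_s\|_*$ has $L^p$ norm at most $CN^{-1/2}$.

On every sample path,
$$\hat\phi_t-\phi_t=\sum_{s=0}^t\big[\Phi_{s,t}(\hat\phi_s)-\Phi_{s,t}(\bar\phi_s)\big].$$
Whatever $\xi_{s+1}$ and $y_{s+1}$ are, Bayes' formula gives
$$\|\Phi_{s,s+1}(\hat\phi_s)-\Phi_{s,s+1}(\bar\phi_s)\|\le2\sigma^{-2}\|\hat\phi_s-\bar\phi_s\|_*.$$
Lemma A.4(a) then yields, pathwise,
$$\|\hat\phi_t-\phi_t\|_*\le C\sum_{s\le t}(1-\sigma^2)^{t-s}\|\hat\phi_s-\bar\phi_s\|_*.$$
Taking $L^p$ norms proves the first claim.

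At step $s$, the average $N^{-1}\sum_ig_i$ differs from $L_s(\vartheta_a,\xi_s,y_s)$ by a conditionally centred average plus at most $e_{s-1}/\sigma$. Both quantities are at least $\sigma$, so their logarithms differ by $\lesssim N^{-1/2}$ in $L^p$. Summing over $s<t$, dividing by $t$ and applying (4) proves the second claim. ∎

**Curvature of the log-likelihood.**

**Lemma A.6.** *There are $\delta_*,r_0\in(0,1)$ and events $\mathcal E_t\in\mathcal F_{t-1}$, with $\mathbb P(\mathcal E_t^c)\le Ce^{-ct}$, on which the following holds. Every $V$ with $\|V-U_t\|_{C^2}\le\delta_*$ has a unique maximizer $m_V$, at distance at least $r_0$ from $\partial\Theta$, and*
$$c|\theta-m_V|^2\le V(m_V)-V(\theta)\le C|\theta-m_V|^2\qquad(\theta\in\Theta).\tag{5}$$
*Moreover, $|m_V-m_{U_t}|\le C\|V-U_t\|_{C^2}$ and $|m_{U_t}-\theta^*|\le C|\nabla U_t(\theta^*)|$.*

*Proof.* For small $t$, take $\mathcal E_t=\emptyset$. Otherwise, let $X_b(\theta)$ be the sum of $\log L_s(\theta,\xi_s,y_s)$ over the $b$-th block of $r$ steps, and put
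$$\bar U=t^{-1}\sum_{b\le(t-1)/r}\mathbb E[X_b\mid\mathcal F_{(b-1)r}].$$
Then $\|\bar U\|_{C^3}\le C$. Assumption A.3 gives $\bar U(\theta^*)-\bar U(\theta)\ge\gamma|\theta-\theta^*|^2$ with $\gamma=c_0/(2r)$. Thus $\nabla^2\bar U(\theta^*)\preceq-2\gamma I$, and $\nabla^2\bar U\preceq-\gamma I$ on a ball around $\theta^*$ of some fixed radius $2r_0$, contained in $\Theta$.

Let $\mathcal E_t=\{\|U_t-\bar U\|_{C^2}\le\delta_*\}$. Apart from one bounded incomplete block, each derivative of $t(U_t-\bar U)$ of order at most two is a sum of bounded martingale differences. Apply Azuma's inequality on a fixed finite net of $\Theta$, and use the $C^3$ bounds between net points. This gives $\mathbb P(\mathcal E_t^c)\le Ce^{-ct}$.

On $\mathcal E_t$, we have $\|V-\bar U\|_{C^2}\le2\delta_*$. For small $\delta_*$, it follows that $\nabla^2V\preceq-\gamma I/2$ on the ball, and that $V(\theta)\le V(\theta^*)-\gamma r_0^2/2$ when $|\theta-\theta^*|\ge r_0$. These two facts place a unique maximizer within $r_0$ of $\theta^*$ and, as $\Theta$ is bounded, give the lower bound in (5). The upper bound follows from $\nabla V(m_V)=0$.

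Finally, strong concavity gives $|\theta-m_{U_t}|\le C|\nabla U_t(\theta)|$ on the ball. Take $\theta=m_V$ and $\theta=\theta^*$. ∎

By (5), on $\mathcal E_t$ the density $\pi$ of $z=\sqrt t\,(\theta-m_{U_t})$ under $\mu_{t-1}$ satisfies
$$c\,\mathbf 1\{|z|\le r_0\}\le\pi(z)\le Ce^{-c|z|^2}.\tag{6}$$
Let $v_t$ be the trace of the covariance of $\mu_{t-1}$. Then $tv_t\le C$ on $\mathcal E_t$, and $tv_t\le Ct$ always. Since $\psi''$ is bounded and $L_t$ is Lipschitz in $\theta$,
$$0\le\mathcal I_t(\xi)\le Cv_t,\qquad\sup_t\|tv_t\|_p\le C\quad\text{for every }p.\tag{7}$$

Define the good event $\mathcal A_t=\{\delta_t\le\delta_*\}$ for $t\le n^2$, and $\mathcal A_t=\{\delta_t\le\delta_*\}\cap\mathcal E_t$ for $t>n^2$. Lemma A.5 with high moments, together with Lemma A.6, gives
$$\sup_t\mathbb P(\mathcal A_t^c)\le C_KN^{-K}\quad\text{for every }K.\tag{8}$$

**Stability of the rescaled information gain.** This is the central step.

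**Lemma A.7.** *On $\mathcal A_t$, the density of $\hat\mu$ relative to the uniform law on $B$ is $\lesssim1$. Moreover, every $u=L_t(\cdot,\xi,y)$ satisfies*
$$|tJ(\mu_{t-1},u)-\tau J(\hat\mu,u)|\lesssim\eta:=\delta_t+N^{-1/2}.$$

*Proof.* We use the fact that two probability measures whose unnormalized log-densities differ uniformly by at most $\epsilon$ are within $C\epsilon$ in total variation.

*Case $t\le n^2$.* Here $\tau=t$ and $B=\Theta$. The log-densities differ by at most $t\delta_t$, so the difference in the statement is at most $Ct^2\delta_t\lesssim\delta_t$. Since $\|\hat U_t\|_{C^1}\le C$, the function $e^{t\hat U_t}$ is within a constant factor of its maximum on a subset of $\Theta$ of volume at least $t^{-d}$. The density of $\hat\mu$ is therefore at most $Ct^d\lesssim1$.

*Case $t>n^2$.* Now $\tau>n^2$ as well. Let $m$ and $\hat m$ be the maximizers of $U_t$ and $\hat U_t$.

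We first check the grid search. Suppose $|b_i-\hat m|_\infty\le2^{-i}$, which holds for $i=0$. Rounding $\hat m$ towards $b_i$ gives an admissible grid point within $2^{-i}/n$ of $\hat m$ in each coordinate. By (5),
$$|b_{i+1}-\hat m|\le C2^{-i}/n\le2^{-i-1}.$$
Thus $|b_n-\hat m|_\infty\le2^{-n}\le\tau^{-1/2}$. Since $\sqrt{n/\tau}\le n^{-1/2}\le r_0$, the box $B$ contains the ball of radius $\sqrt{n/\tau}$ around $\hat m$.

Let $\hat\pi$ be the density of $\sqrt\tau\,(\theta-\hat m)$ under $\hat\mu$. By (5), it also satisfies (6). As $\mathrm{vol}(B)\le(4n/\sqrt\tau)^d$, the density claim follows.

We now compare the two measures, each centred at its own mode and viewed at its own scale. Define
$$R_v(w)=\psi(v+w)-\psi(v)-\psi'(v)w=w^2\int_0^1(1-s)\,\psi''(v+sw)\,ds.$$
Affine functions have no Jensen gap, so for every $v$ and $\mu$,
$$J(\mu,u)=\mu\big(R_v(u-v)\big)-R_v\big(\mu(u)-v\big).\tag{9}$$
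Taking $v=u(m)$ gives
$$tJ(\mu_{t-1},u)=\pi(G\circ w)-G(\pi(w)),\tag{10}$$
where
$$w(z)=\int_0^1\nabla u\big(m+sz/\sqrt t\big)\cdot z\,ds,\qquad G(w)=w^2\int_0^1(1-s)\,\psi''\big(u(m)+sw/\sqrt t\big)\,ds.$$
The same formula holds for $\tau J(\hat\mu,u)$, with $\hat\pi$ and with $\hat w,\hat G$ built from $(\hat m,\tau)$. We have $|w(z)|\le C|z|$, $|G(w)|\le Cw^2$ and $|G'(w)|\le C|w|$, and likewise with hats. By (6), conditioning $\pi$ or $\hat\pi$ on $\{|z|\le\sqrt n\}$ changes the right side of (10) by at most $Ce^{-cn}\le CN^{-1/2}$.

Next, $|m-\hat m|\le C\delta_t$ and $|t^{-1/2}-\tau^{-1/2}|\le N^{-1/2}$. For $|z|\le\sqrt n$ and $s\in[0,1]$, the points $m+sz/\sqrt t$ and $\hat m+sz/\sqrt\tau$ therefore lie in $\Theta$ at mutual distance $\lesssim\eta$. Since $\nabla u$ and $\psi''$ are Lipschitz, $|w-\hat w|\lesssim\eta$ on this ball, and $|G-\hat G|\lesssim\eta$ on $[-C\sqrt n,C\sqrt n]$.

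Because $\nabla U_t(m)=0$, up to an additive constant we have
$$\log\pi(z)=\log p_0\big(m+z/\sqrt t\big)+\int_0^1(1-s)\,z^\top\nabla^2U_t\big(m+sz/\sqrt t\big)\,z\,ds.$$
The same holds for $\hat\pi$ with $(\hat U_t,\hat m,\tau)$. No factor growing with $t$ remains. The functions $\log p_0$ and $\nabla^2U_t$ are Lipschitz, and $|\nabla^2\hat U_t-\nabla^2U_t|\le C\delta_t$. The two expressions thus differ by $\lesssim\eta$ on the ball, so the conditioned laws differ by $\lesssim\eta$ in total variation.

On the ball, all integrands in (10) are $\lesssim1$. Replacing $\pi$, $w$ and $G$ by their counterparts one at a time completes the proof. ∎

**Convergence of the multilevel estimator.** The diameter $\Delta$ of $B$ satisfies $\Delta^2\lesssim1/\tau$. Let $\mu,\mu'$ be probability measures on $B$, and let $\|u\|_{C^1},\|u'\|_{C^1}\lesssim1$. We claim that
$$\tau|J(\mu,u)|\lesssim1,\qquad\tau|J(\mu,u)-J(\mu,u')|\lesssim\|u-u'\|_{C^1},\tag{11}$$
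and that there are functions $|h_1|,|h_2|\le1$ on $B$, not depending on $\mu'$, with
$$\tau|J(\mu',u)-J(\mu,u)|\lesssim|(\mu'-\mu)(h_1)|+|(\mu'-\mu)(h_2)|.\tag{12}$$

To see this, apply (9) with $v=\mu(u)$ and put $w=u-v$. Then $|w|\lesssim\Delta$ on $B$, and $J(\mu,u)=\mu(R_v(w))$. Replacing $u$ by $u'$ changes $w$ by at most $C\Delta\|u-u'\|_{C^1}$, and changes the argument of $\psi''$ by at most $\|u-u'\|_\infty$. This gives (11). Also,
$$J(\mu',u)-J(\mu,u)=(\mu'-\mu)\big(R_v(w)\big)-R_v\big((\mu'-\mu)(w)\big).$$
Here $|R_v(w)|\lesssim\Delta^2$, and the last term is $\lesssim\Delta\,|(\mu'-\mu)(w)|$. Rescaling $R_v(w)$ and $w$ gives (12).

Fix a design node $\xi$, write $u_y=L_t(\cdot,\xi,y)$, and condition on $\mathcal F_{t-1}$ and $\tilde\mu$. For fixed $y$, the node values of $u^j$ are averages of $2^j$ independent bounded variables. Their means are within $e_{t-1}/\sigma$ of $u_y(\vartheta_a)$. By (4) and MZ, $\|u^j\|_{C^1}\lesssim1$, and $\|u^j-u_y\|_{C^1}$ has conditional $L^p$ norm $\lesssim2^{-j/2}+e_{t-1}$.

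Use (11) to replace $u^j$ by $u_y$, and (12) with MZ to replace $\mu^j$ by $\tilde\mu$. For $2^j\le N$, conditionally and uniformly in $y$,
$$\tau\|P_j(y)-J(\tilde\mu,u_y)\|_p\lesssim2^{-j/2}\big(1+\sqrt N\,e_{t-1}\big).\tag{13}$$
The same bound follows for $\tau(P_j(y)-P_{j-1}(y))$.

Level $j$ of (3) averages $N/2^j$ independent such differences. By MZ, $\tau$ times its deviation from its mean is $\lesssim N^{-1/2}+e_{t-1}$ in $L^p$. The level means telescope to the mean of $P_{\log_2N}$, which (13) controls. There are $\log_2N\lesssim1$ levels. Removing the conditioning with Lemma A.5 gives
$$\tau\Big\|S(\xi)-\int J(\tilde\mu,u_y)\,\lambda(dy)\Big\|_p\lesssim N^{-1/2}.\tag{14}$$

It remains to replace $\tilde\mu$ by $\hat\mu$. Let $\omega$ be the density of $\hat\mu$ relative to the uniform law on $B$, and let $\theta_i$ be the uniform draws. Then
$$\tilde\mu(h)-\hat\mu(h)=\Big[\frac1N\sum_i(\omega h)(\theta_i)-\hat\mu(h)\Big]+\tilde\mu(h)\Big[1-\frac1N\sum_i\omega(\theta_i)\Big].$$
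On $\mathcal A_t$, Lemma A.7 gives $\omega\lesssim1$. Conditionally on $\mathcal F_{t-1}$, MZ bounds this difference by $\lesssim N^{-1/2}$ in $L^p$ for each $|h|\le1$. Apply (12) with $\mu=\hat\mu$ and integrate over $y$. Together with (14) and Lemmas A.5 and A.7, this yields
$$\big\|\big(\tau S(\xi)-t\mathcal I_t(\xi)\big)\mathbf 1_{\mathcal A_t}\big\|_p\lesssim N^{-1/2}.$$

By (11), $\tau|S|\lesssim1$ on every sample path. Hölder's inequality, (7) and (8) therefore give the same bound on $\mathcal A_t^c$. Hence
$$\|\tau S(\xi)-t\mathcal I_t(\xi)\|_p\lesssim N^{-1/2}.\tag{15}$$

**Uniformity in the design.** With $Z=\mu_{t-1}(L_t(\cdot,\xi,y))$, identity (9) gives
$$\mathcal I_t(\xi)=\iint(L_t-Z)^2\int_0^1\frac{1-s}{(1-s)Z+sL_t}\,ds\,d\mu_{t-1}\,d\lambda.\tag{16}$$
By Lemma A.4(b), the right side is holomorphic in $\xi$ on a fixed neighbourhood of $\Omega$. There the denominator has real part at least $\sigma/2$, and $L_t$ is Lipschitz in $\theta$. The extension is thus bounded by $Cv_t$. Now write
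$$t\big(\widetilde{\mathcal I}_t-\mathcal I_t\big)=\mathcal P_\Omega(\tau S-t\mathcal I_t)+(\mathcal P_\Omega-\mathrm{Id})(t\mathcal I_t).$$
By (4), (7) and (15), the $C^1(\Omega)$ norm of each term is $\lesssim N^{-1/2}$ in $L^p$. Since $n=\lceil\log^2N\rceil$, this proves Theorem 3.1. ∎

### A.2 Proof of Corollary 3.2

The upper bound on $\mathrm{TEIG}_T$ follows from (7). For the lower bound, put
$$\Gamma_t=\int|\nabla_\theta L_t(\theta^*,\xi_t,y)|^2\,\lambda(dy).$$
Since $\psi''\ge\sigma$ on $[\sigma,1/\sigma]$, we have $\mathcal I_t\ge\frac\sigma2\int\mathrm{Var}_{\mu_{t-1}}(L_t)\,d\lambda$. On $\mathcal E_t$, (6) shows that $\mu_{t-1}$ has covariance at least $cI/t$. Expand $L_t$ to first order at $\theta^*$ and use $\mathrm{Var}(X+Y)\ge\frac12\mathrm{Var}X-\mathbb EY^2$. With (6) and Lemma A.6, on $\mathcal E_t$,
$$\mathcal I_t(\xi_t)\ge\frac{c\,\Gamma_t}{t}-C\mu_{t-1}\big(|\theta-\theta^*|^4\big)\ge\frac{c\,\Gamma_t}{t}-\frac C{t^2}-C|\nabla U_t(\theta^*)|^4.$$
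The score $t\nabla U_t(\theta^*)$ is a martingale with bounded increments, so $\mathbb E|\nabla U_t(\theta^*)|^4\le Ct^{-2}$. As $\Gamma_t$ is bounded and $\mathbb P(\mathcal E_t^c)\le Ce^{-ct}$, we obtain
$$\mathbb E\,\mathcal I_t(\xi_t)\ge c\,\mathbb E\Gamma_t/t-Ct^{-2}.$$

In Assumption A.3, bound each Kullback–Leibler divergence by the $\chi^2$ divergence and let $\theta\to\theta^*$. This shows that $\mathbb E\Gamma_t$ sums to at least $\sigma c_0$ over any $r$ consecutive steps. Hence $\mathrm{TEIG}_T\ge c\log T-C$.

The error bound now follows by summing Theorem 3.1 over $t$. For the last claim, a maximizer of $\widetilde{\mathcal I}_t$ loses at most $2\sup_\Omega|\widetilde{\mathcal I}_t-\mathcal I_t|$. ∎

### A.3 Proof of Remark 3.3

Fix a real point $(\theta_0,\xi_0)$. At each past step, replace $f$ and $g$ by their Taylor polynomials of order $q$ in $\theta$ at $\theta_0$. At the current step, use their Taylor polynomials in $(\theta,\xi)$ at $(\theta_0,\xi_0)$. This preserves the derivatives of $L_t$ up to order $q$ at that point.

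The proof of Lemma A.4(b) applies to these polynomials near $(\theta_0,\xi_0)$, since it uses positivity only at the base point. Cauchy's estimates then bound $L_t$ and $\log L_t$ uniformly in $C^q$. Differentiating (16) gives $\|\mathcal I_t\|_{C^{q-1}}\le Cv_t$.

Every $u\in C^q$ on a box has a polynomial approximation of degree $n$ with $C^2$ error at most $Cn^{2-q}\|u\|_{C^q}$ (Bagby et al., 2002). With the first bound in (4), all interpolation errors are therefore $\lesssim n^{-q}\le N^{-1/2}$ times the relevant norm.

The only other properties of $n$ used above are $n\ge\log^2N$ and $n^{\alpha}\le CN^{1/4}$, for large $N$ and finitely many exponents $\alpha(d,k)$. Both hold when $q\ge q_0(d,k)$. ∎

## Appendix B. Proof of the Rate for the NPF Estimator

Here the parameter and design spaces are arbitrary, and $\lambda$ is only $\sigma$-finite.

**Assumption B.1 (Likelihood envelope).** We have $0<\underline g(y)\le g(y\mid x,\theta,\xi)\le\overline g(y)<\infty$. The ratio $\Lambda=\overline g/\underline g$ satisfies $\int\overline g\,\Lambda^2\,d\lambda<\infty$.

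**Assumption B.2 (Small jitter).** There is a measurable pseudometric $\rho$ such that, for all $x,\xi,y$,
$$\|F_{\theta,\xi}(x,\cdot)-F_{\theta',\xi}(x,\cdot)\|+\frac{|g(y\mid x,\theta,\xi)-g(y\mid x,\theta',\xi)|}{\overline g(y)}\le\rho(\theta,\theta'),$$
and $\sup_{\theta'}\int\rho(\theta,\theta')\,\kappa_M(d\theta\mid\theta')\le CM^{-1/2}$.

**Remark B.3.** The kernel regularity assumption of Pérez-Vieites et al. (2025), applied to indicators of points, says that a particle moves with probability $O(M^{-1/2})$. It therefore implies Assumption B.2 with $\rho=3\cdot\mathbf 1\{\theta\ne\theta'\}$. Their kernel scaling and filter Lipschitz assumptions are not needed. The integrability in Assumption B.1 replaces their condition on the integrand. It holds when $\Lambda$ is bounded, and also for Gaussian noise with fixed covariance and bounded mean.

### B.1 Proof of Theorem 3.4

We use two standard facts (Del Moral, 2004, Section 7.4). Consider a bootstrap filter with $K$ particles, run for $t$ steps with weights in $[c,1/c]$. Let $\hat\eta$ be its empirical measure after resampling or propagation, $\eta$ the exact counterpart, and $W$ the product of the average weights. Then $\mathbb EW$ is the exact normalizing constant, and for $|\varphi|\le1$,
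$$\|\hat\eta(\varphi)-\eta(\varphi)\|_p\le C(p,t,c)\,K^{-1/2},\qquad\mathbb E\big[W\,(\hat\eta(\varphi)-\eta(\varphi))\big]=0.\tag{17}$$
We take $p\ge2$. Constants may now depend on $t$ and $h_{t-1}$.

**Removing the pseudo-observations.** Let
$$\bar L^m(y)=\frac1N\sum_j\int g(y\mid x,\theta^m,\xi)\,F_{\theta^m,\xi}(x^{m,j},dx),\qquad \bar Z=\frac1M\sum_m\bar L^m.$$
Condition on the islands and on $\ddot x,\dot\theta,\dot x$. The summands of (2) are then independent. Their $p$-th absolute moments are at most $\int\overline g\,(\log\Lambda)^p\,d\lambda<\infty$. By MZ, $\widehat{\mathcal I}_t$ is within $C(MN)^{-1/2}$, in $L^p$, of
$$\int\Big[\frac1M\sum_mH(\bar L^m,\hat L^m)-H(\bar Z,\hat Z)\Big]\,d\lambda,\qquad H(u,v)=u\log v.$$

This integrand and the one in (1) are homogeneous of degree one in $g(y\mid\cdot)$. Fix $y$ and divide $g(y\mid\cdot)$ by $\overline g(y)$. All arguments of $H$ then lie in $[1/\Lambda,1]$, where $H$ and its derivatives up to order two are bounded by $C\Lambda^2$.

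**Convergence of the outer layer.** Consider one island run without outer resampling, and extend it by the variables $\ddot x,\dot\theta,\dot x$. Let $W$ be its product of average weights, and write $\mathbb E^*[\,\cdot\,]=\mathbb E[W\,\cdot\,]/\mathbb EW$.

The NPF is a bootstrap filter whose particles are islands. Its weights at step $s$ lie in $[\underline g(y_s),\overline g(y_s)]$, for every $N$. By (17), the average over islands of a bounded function $\Psi$ is within $C\|\Psi\|_\infty M^{-1/2}$ of $\mathbb E^*\Psi$ in $L^p$.

**Bias of the inner layer.** Given its jitter path $\boldsymbol\theta=(\theta_0,\dots,\theta_{t-1})$, the single island is a bootstrap filter for a model with time-varying parameter. Let $w_{\boldsymbol\theta}$ and $L_{\boldsymbol\theta}$ be the exact normalizing constant and predictive likelihood of that model.

Expand $H$ at $(L_{\boldsymbol\theta},L_{\boldsymbol\theta})$ and multiply by $W$. The linear terms have mean zero by the second part of (17). Since $W$ is bounded, the first part controls the remainder. Thus
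$$\mathbb E\big[W\,H(\bar L,\hat L)\mid\boldsymbol\theta\big]=w_{\boldsymbol\theta}\,L_{\boldsymbol\theta}\log L_{\boldsymbol\theta}+O(\Lambda^2/N).$$

Replace each $\theta_s$ by $\theta_0$, one kernel at a time. By Assumption B.2 and the lower bound on $w_{\boldsymbol\theta}$, this changes $w_{\boldsymbol\theta}$ and $L_{\boldsymbol\theta}$ by at most $C\sum_s\rho(\theta_s,\theta_0)$. The mean of this sum is $O(M^{-1/2})$. Bayes' formula now gives
$$\mathbb E^*H(\bar L,\hat L)=\mu_{t-1}(L_t\log L_t)+O\big(\Lambda^2(M^{-1/2}+N^{-1})\big).$$

The island contributions to $\bar Z$ and $\hat Z$ are linear in the inner empirical measure. The same argument applies to them with no remainder, and with one extra jitter step for $\hat Z$. Both are therefore within $CM^{-1/2}$ of $\mu_{t-1}(L_t)$ in $L^p$.

**Conclusion.** Multiply by $\overline g(y)$ and integrate, using Minkowski's inequality and Assumption B.1. We obtain a deterministic number $I^*$, depending on $(M,N)$ but not on $p$, with
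$$\|\widehat{\mathcal I}_t-I^*\|_p\le CM^{-1/2},\qquad|I^*-\mathcal I_t|\le C(M^{-1/2}+N^{-1}).$$
This proves the rate. Taking $p=4$ and applying the Borel–Cantelli lemma proves almost sure convergence. ∎

## Appendix C. Proofs of the Lower Bounds

Let $D(a,b)$ be the Kullback–Leibler divergence between the laws on $\{-1,1\}$ with means $a$ and $b$. Since $\partial_a^2D=1/(1-a^2)$,
$$\tfrac12(a-b)^2\le D(a,b)\le\tfrac23(a-b)^2\qquad(|a|,|b|\le\tfrac12).\tag{18}$$

### C.1 Proof of Proposition 5.1

Here $L_t=1+\xi\theta y/2$ is affine in $\xi$. The EIG is therefore convex in $\xi$, vanishes at $\xi=0$ and is positive for $\xi>0$. This gives the first assertion.

Suppose there is no jitter, and condition on the particles. Put $a_m=\xi\theta^m/2$, let $\bar a$ be the average of the $a_m$, and let $v$ be the empirical variance of the $\theta^m$. Then $\hat L^m=1+\hat a_my$ and $\hat Z=1+\dot ay$. The variable $\hat a_m$ has mean $a_m$ and variance in $[3\xi^2/(4N),\,\xi^2/N]$. The variable $\dot a$ has mean $\bar a$ and variance at most $\xi^2/(MN)$.

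The conditional mean of (2) is $A-\beta$, where
$$A=\frac1M\sum_mD(a_m,\bar a),\qquad\beta=\frac1M\sum_m\mathbb ED(a_m,\hat a_m)-\mathbb ED(\bar a,\dot a).$$
For $M\ge6$, (18) gives
$$0\le A\le\frac{\xi^2v}{6},\qquad\frac{\xi^2}{4N}\le\beta\le\frac{2\xi^2}{3N}.$$

*Part 1.* Let $e$ be the $L^2$ error at $t=1$. We have $A=M^{-1}\sum_mD(a_m,0)-D(\bar a,0)$ and $\mathcal I_1=\mathbb ED(a_1,0)$. Thus $\mathbb EA\le\mathcal I_1$, and so $e\ge\xi^2/(4N)$.

The terms $D(a_m,0)$ are independent with positive variance, and $\|D(\bar a,0)\|_2\le C/M$. For large $M$, therefore,
$$cM^{-1/2}\le\|A-\mathcal I_1\|_2\le e+\frac{2\xi^2}{3N}\le4e.$$

*Part 2.* If $v<1/(2N)$, the conditional mean is below $-1/(24N)$ at $\xi=1/2$ and is at least $-1/(24N)$ at $\xi=1/4$. Each resampling makes all parameters equal with conditional probability at least $M^{1-M}$, and they then remain equal. Almost surely, $v=0$ for all large $t$.

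*Part 3.* With probability at least $4^{-3MN}$, all $\tilde y$ equal $1$, all $\ddot x$ equal $-1$ and all $\dot x$ equal $1$. On this event $\widehat{\mathcal I}_t=\log\frac{1-\xi}{1+\xi}\le\log\frac35$, whereas $\mathcal I_t\ge0$. ∎

### C.2 Proof of Proposition 5.2

We use Bakhvalov's averaging argument (see Novak, 1988). Let $x\in[0,1]$, $f\equiv1$, $y\in\{-1,1\}$ and $g=1+\theta y\,u(x)$, where $u$ takes values in $\{1/4,1/2\}$. With $\bar u=\int u$, we have $L_t=1+\theta y\bar u$. By (18), the assumptions hold with $\sigma=1/2$, $r=1$ and $c_0=1/32$. Also,
$$\mathcal I_1=\frac12\int_{-1}^1D(\theta\bar u,0)\,d\theta,\qquad\frac{d\mathcal I_1}{d\bar u}\ge\frac{\bar u}3\ge\frac1{12}.$$

Let $u$ take independent, equally likely values on $2K$ intervals of equal length. Each call reveals at most one of these values, so at least $K$ remain unseen. Given the revealed values and the estimator's random numbers, $\bar u$ has variance at least $1/(256K)$. The mean square error, averaged over $u$, is then at least $1/(144\cdot256\,K)=1/(192^2K)$. Some $u$ has at least this mean square error. ∎
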